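# COUNTEREXAMPLES TO SOLVABILITY AND SUFFICIENT OPTIMALITY CONDITIONS FOR THE MOREAU-YOSIDA REGULARIZATION OF STATE CONSTRAINED ELLIPTIC PROBLEMS THAT ARE NONLINEAR IN THE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

For semilinear elliptic control problems with pointwise state constraints and a unique multiplier, the strong second order sufficient condition is known to pass to the Moreau-Yosida regularization if the control enters the equation linearly. We show that this fails when the control enters quadratically. We construct a three-dimensional problem with smooth data, a Slater point, a unique multiplier, a coercive Hessian and global quadratic growth, whose regularizations have no $L^2$-local solution for any sufficiently large penalty parameter. For a class of singular multipliers in dimensions two and three, the same happens along a sequence of parameters, generically among smooth state bounds that touch the optimal state to infinite order. In all examples a control bound is active near the contact set. If the unique multiplier is square integrable, the sufficient condition does pass to the regularization.

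**MSC:** 49K20, 49J20, 35J47

**keywords:** Optimal control, elliptic equation, state constraints, Moreau-Yosida approximation, sufficient optimality conditions, nonexistence

## 1 Introduction

We study optimal control problems of the form

$$
\left.
\begin{aligned}
\min\quad & J(y,u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2\\
& Ay+d(x,y)=f(x,u)\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\partial\Omega,\\
& u_a\le u\le u_b\ \text{ a.e. in }\Omega,\qquad y\ge y_c\ \text{ in }\bar\Omega .
\end{aligned}
\right\}\tag{P}
$$

The multiplier of the state constraint is in general only a measure, cf. [3]. The Moreau-Yosida regularization of Ito and Kunisch, [9], therefore drops this constraint and minimizes

$$
J(y,u)+\frac\gamma2\|(y_c-y)_+\|_{L^2(\Omega)}^2 \tag{P$_\gamma$}
$$

subject to the remaining ones, with a large parameter $\gamma$.

Second order sufficient conditions for state constrained problems were developed in [4, 5]. For $f(x,u)=u$, Krumbiegel, Neitzel, and Rösch proved that the strong form of this condition carries over from (P) to $(\mathrm P_\gamma)$ for all large $\gamma$, provided that a Slater condition holds and the dual variables are unique, see [11, Corollary 3] and [12]. Karl, Neitzel, and Wachsmuth, [10], used this result for augmented Lagrange subproblems, again with $f(x,u)=u$. In [11, Section 5], equations that are nonlinear in the control are proposed as a further extension of the theory.

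We show that the transfer of the sufficient condition does not extend to such equations, and that even solvability can be lost. Nonexistence for nonconvex control problems is classical, cf. [6]. Here, however, it is caused by the regularization alone. In section 4 we give a three-dimensional problem with $C^\infty$ data and a Lipschitz continuous adjoint state. It satisfies the hypotheses just listed, and its solution has quadratic growth on the whole feasible set. Nevertheless, for *every* sufficiently large $\gamma$, problem $(\mathrm P_\gamma)$ has no $L^2$-local solution and no stationary point that satisfies the sufficient condition. Passing to the $L^\infty$-norm does not help, because any $L^\infty$-local solution has the largest possible distance $u_b-u_a$ from the solution of (P).

The state bound in this example comes very close to the optimal state on a sequence of small balls. The regularized multipliers put little mass on these balls, but enough to push the adjoint state to a level at which the Hamiltonian has two minimizers. A fourth order energy estimate shows that the adjoint state would have to stay at this level on an open set. There the optimality system requires a control strictly between the two minimizers. The estimate follows the energy method for compact supports, which was developed for higher order equations by Bernis, [2].

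Section 3 introduces the model problems. In all of them the lower control bound is active near the contact set; such overlaps are admitted in [11, 12]. Section 5 treats dimensions two and three and a class of multipliers supported on null sets. There we prove nonexistence along a sequence $\gamma_j\to\infty$ for generic smooth bounds with contact of infinite order. Section 6 proves the transfer result for (P) when the multiplier is unique and belongs to $L^2(\Omega)$.

## 2 Assumptions and optimality conditions

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(\Omega)$ and $L^\infty(\Omega)$, and $B_\rho=B(0,\rho)$. The letters $c,C$ denote positive constants that do not depend on $\gamma$. Standard facts on linear elliptic equations can be found in [8].

**Assumption 1.**

- *$\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded $C^{1,1}$-domain. The operator $A=-\sum\partial_j(a_{ij}\partial_i\,\cdot)$ is uniformly elliptic with Lipschitz coefficients.*
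- *We have $y_d\in L^2(\Omega)$, $y_c\in C(\bar\Omega)$, $\nu>0$, and $u_a<u_b$ are real numbers.*
- *The functions $d$ and $f$ are measurable in $x$ and $C^2$ in the second variable. Together with these derivatives, they are bounded and Lipschitz continuous in that variable on bounded sets, uniformly in $x$. Moreover, $d_y\ge0$, and $d_y>0$ on $E_\Omega\times\mathbb R$ for a set $E_\Omega$ of positive measure.*

The Hamiltonian is $H(x,u,p)=\frac\nu2u^2+pf(x,u)$. We suppress $x$ where convenient. Both problems lead to the system

$$
Ay+d(y)=f(u),\qquad A^*p+d_y(y)p=y-y_d-\lambda, \tag{1}
$$

$$
H_u(u,p)(\omega-u)\ge0\quad\text{a.e. in }\Omega,\ \text{for all }\omega\in[u_a,u_b], \tag{2}
$$

with Neumann conditions, cf. [3, 13]. For (P), the state is feasible and $\lambda$ is a nonnegative measure on $\{y=y_c\}$. We denote such a solution by $(\bar u,\bar y,\bar p,\bar\mu)$. A *stationary point* of $(\mathrm P_\gamma)$ is a solution $(u,y,p,\lambda)$ of (1)-(2) with $\lambda=\gamma(y_c-y)_+$. Every $L^\infty$-local solution is stationary, and hence so is every $L^2$-local solution.

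All adjoint states below are bounded. The strong second order sufficient condition asks for $\alpha>0$ with

$$
\int_\Omega\big(1-p\,d_{yy}(y)\big)y_h^2+H_{uu}(u,p)h^2\,dx\ge\alpha\|h\|^2\qquad\forall h\in L^2(\Omega), \tag{3}
$$

where $Ay_h+d_y(y)y_h=f_u(u)h$. For $f(u)=u$, this is condition (10) of [11] for (P) and condition (29) of [11] for $(\mathrm P_\gamma)$. By duality, $\|y_h\|\le C\|h\|_{L^1}$. Inserting characteristic functions of small sets, we see that (3) implies $H_{uu}(u,p)\ge\alpha$ a.e.

## 3 A class of model problems

### 3.1 The unregularized problem

In sections 3 to 5 we take $\Omega=B_7$, $\nu=1$, $[u_a,u_b]=[1,2]$, and

$$
A=-\kappa\Delta,\qquad d(x,y)=d_0(x)y,\qquad f(x,u)=u+a(x)(u-1)^2. \tag{4}
$$

The functions $a,d_0:\bar\Omega\to[0,1]$ are smooth and radial. We require $a=1$ in $D:=B_2$, $a=0$ outside $B_3$, $d_0=0$ in $B_6$, and $d_0\not\equiv0$. Note that $f_u\ge1$.

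Let $S$ be the solution operator of the Neumann problem for $A+d_0$, and let $\Phi$ be the fundamental solution of $A$. The Green's function of $S$ has a positive lower bound, is continuous off the diagonal, and differs from $\Phi$ by a smooth function in $B_6\times B_6$. The ratio $\theta\in(0,1]$ of its minimum and maximum on $(\bar\Omega\setminus B_3)\times\bar D$ does not depend on $\kappa$. For use in section 5, we fix $\kappa$ so large that

$$
\|S^2w\|_\infty\le\tfrac\theta8\|w\|_\infty\qquad\forall w\in L^\infty(\Omega). \tag{5}
$$

If $y_i=Sw_i$ and $p_i=S(y_i-y_d-\lambda_i)$ for $i=1,2$, then the symmetry of $S$ gives

$$
\|y_1-y_2\|^2+\int(y_1-y_2)\,d(\lambda_2-\lambda_1)+\int(p_2-p_1)(w_1-w_2)\,dx=0. \tag{6}
$$

**Assumption 2.** *The finite measure $\bar\mu\ge0$ has nonempty support $K\subset\bar B_1$ and a continuous potential $\Phi*\bar\mu$. The harmonic polynomials are dense in $C(K)$.*

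The density holds for the unit sphere. By Runge's theorem for harmonic functions, it also holds for every totally disconnected compact set.

We now choose data for which $\bar\mu$ is the multiplier. Set
$$P=C_0-\frac{|x|^2}{2N\kappa}-\Phi*\bar\mu,$$
with $C_0$ so large that $P\ge0$ in $B_4$. Take smooth radial functions $\zeta_1,\zeta_2$ with values in $[0,1]$ such that $\zeta_1=1$ in $B_3$, $\zeta_1=0$ outside $B_4$, $\zeta_2=0$ in $B_4$, and $\zeta_2=1$ outside $B_5$. Define

$$
\bar u=1+\tfrac12\zeta_2,\qquad \bar y=S\bar u,\qquad \bar p=\zeta_1(P+1)-\bar u,
$$
$$
y_d=\bar y-(A+d_0)\bar p-\bar\mu,\qquad y_c=\bar y-g .
$$

The *gap* $g\in C^\infty(\bar\Omega)$, $g\ge0$, is still to be chosen. We have $y_d=\bar y-1$ in $B_3$, so $y_d$ and $y_c$ belong to $C^\infty(\bar\Omega)$.

**Proposition 1.** *Let Assumption 2 hold and let $\{g=0\}=K$. Then $(\bar u,\bar y,\bar p,\bar\mu)$ solves the optimality system of (P). The linearized Slater condition holds, the dual variables are unique, and (3) holds with $\alpha=1$. Every feasible pair satisfies*
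$$J(y,u)\ge J(\bar y,\bar u)+\tfrac12\|u-\bar u\|^2 .$$

*Proof.* We have $f(\bar u)=\bar u$ and $f_u(\bar u)=1$. The function $H_u(\bar u,\bar p)=\zeta_1(P+1)$ is nonnegative and vanishes where $\bar u>1$. This gives the optimality system. The control $u\equiv2$ is a Slater point, because $\bar y+S(2-\bar u)\ge y_c+c$.

Since $H_{uu}(\cdot,\bar p)=1+2a\bar p\ge1$, condition (3) holds. For the same reason, every feasible pair satisfies

$$
\begin{aligned}
J(y,u)&\ge J(y,u)-\int(y-\bar y)\,d\bar\mu\\
&=J(\bar y,\bar u)+\tfrac12\|y-\bar y\|^2+\int H(u,\bar p)-H(\bar u,\bar p)\,dx\ \ge\ J(\bar y,\bar u)+\tfrac12\|u-\bar u\|^2 .
\end{aligned}
$$

Any multiplier $\mu$ is supported in $K$. Outside $B_5$ we have $\bar u=3/2$, so (2) implies

$$
S(\mu-\bar\mu)=0\quad\text{outside }B_5. \tag{7}
$$

Let $\varphi$ be a harmonic polynomial, and let $\eta\in C_c^\infty(B_6)$ equal $1$ in $B_5$. Then $(A+d_0)(\eta\varphi)$ vanishes in $B_5$, and (7) yields $\int\varphi\,d(\mu-\bar\mu)=0$. Hence $\mu=\bar\mu$. $\square$

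### 3.2 Moreau-Yosida regularization

For a stationary point of $(\mathrm P_\gamma)$ we write

$$
z=y-\bar y,\qquad v=f(u)-1,\qquad q=p+\tfrac34 .
$$

Thus $Az=v\ge0$ in $B_3$. Since $H_u=u+p\,(1+2a(u-1))$, condition (2) gives

$$
u>1\ \Rightarrow\ p\le-\tfrac23\quad\text{a.e. in }B_3,\qquad\quad p<-1\ \Rightarrow\ u=2\quad\text{a.e. in }D. \tag{8}
$$

A stationary point is called an *extremal* if $u(x)$ minimizes $H(x,\cdot,p(x))$ over $[1,2]$ for almost all $x$. For $\xi\in[0,1]$ we have

$$
H(1+\xi,p)-H(1,p)\ge\tfrac14\xi(1-\xi)+q\,(\xi+a\xi^2), \tag{9}
$$

with equality in $D$. Consequently, an extremal satisfies, a.e. in $D$,

$$
v\in\{0,2\},\qquad v=0\ \text{ if }q>0,\qquad v=2\ \text{ if }q<0. \tag{10}
$$

**Proposition 2.** *Every $L^2$-local solution of $(\mathrm P_\gamma)$ is an extremal, and so is every stationary point satisfying (3). Every $L^\infty$-local solution has $u\in\{1,2\}$ a.e. in $D$.*

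*Proof.* We use the usual spike variations. Replace $u$ by a constant $\omega\in[1,2]$ on a set $E$. Since $\|Sh\|\le C\|h\|_{L^1}$, the objective increases by at most

$$
\int_E H(\omega,p)-H(u,p)\,dx+C(1+\gamma)|E|^2 .
$$

Taking rational $\omega$ and small sets $E$ proves the claim for $L^2$-local solutions.

For an $L^\infty$-local solution, the same argument shows that $u(x)$ is a local minimizer of $H(x,\cdot,p(x))$. This excludes $1<u<2$ in $D$, where (8) would give $H_{uu}=1+2p<0$.

Finally, (3) implies $H_{uu}\ge0$. As $H$ is quadratic in $u$, it is then convex, and (2) implies minimality. $\square$

**Proposition 3.** *Under the assumptions of Proposition 1, all stationary points satisfy $\int\lambda\,dx\le C$. Along any sequence of stationary points with $\gamma\to\infty$, we have $\|u-\bar u\|\to0$, $\|z\|_\infty\to0$ and $\lambda\rightharpoonup^*\bar\mu$, and the supports of $\lambda$ eventually lie in any neighborhood of $K$. The same holds if $a$ is replaced by $0$.*

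*Proof.* The states are bounded in $C^1(\bar\Omega)$, so $p\le C-c\int\lambda\,dx$. If $\int\lambda\,dx$ were too large, we would obtain $p<-2$. This would give $u\equiv2$, $y\ge\bar y$, and $\lambda=0$, a contradiction.

Next, $(\bar p-p)(f(u)-\bar u)\ge\frac23|u-\bar u|^2$. In $B_3$ this follows from (8) and $\bar p\ge0$. Outside $B_3$ it follows from the projection formula $u=\Pi_{[1,2]}(-p)$. Since $z\lambda\le0$, identity (6) gives

$$
\|z\|^2+\tfrac23\|u-\bar u\|^2\le-\int z\,d\bar\mu .
$$

We have $\int(-z-g)_+\,dx\le C/\gamma$, so every uniform limit of $z$ is nonnegative on $K$. This proves the convergence of $u$ and $z$.

The claim on the supports follows from $\{\lambda>0\}\subset\{g<\|z\|_\infty\}$. By the projection formula, every weak-$*$ limit $\mu$ of $\lambda$ satisfies (7), and hence equals $\bar\mu$. $\square$

### 3.3 A criterion for nonexistence

Consider an extremal and define, in $D$,

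$$
b=y-y_d=1+z,\qquad s=b+\gamma(z+g),\qquad k=-\gamma Ag .
$$

Then $\lambda=(b-s)_+$, and (1) becomes

$$
Aq=\min\{s,b\},\qquad As=(1+\gamma)v-k. \tag{11}
$$

Suppose that $0<k\le\gamma$ and $\frac12\le b\le2$ on a ball $B(x_0,R)\subset D$ with $R\le 1$. By (10) and (11), we have on this ball

$$
-qAs\ge k|q|,\qquad (Aq)^2\le sAq,\qquad |s|\le|Aq|+2sAq. \tag{12}
$$

We introduce the local energy

$$
E(\rho)=\int_{B(x_0,\rho)}k|q|+sAq\,dx .
$$

Let $\eta$ be a cut-off function between the radii $\rho$ and $\rho+h\le R$. Integration by parts gives

$$
\begin{aligned}
E(\rho)\le\int\eta\,(sAq-qAs)\,dx&=\kappa\int s\,(2\nabla\eta\cdot\nabla q+q\Delta\eta)\,dx\\
&\le\frac C{h^2}\int_{B(x_0,\rho+h)}|s|\,(|\nabla q|+|q|)\,dx.
\end{aligned}\tag{13}
$$

**Proposition 4.** *There is $\sigma>0$, depending only on $N$ and $\kappa$, with the following property. Let $2\le\Lambda\le\gamma$ and $1/\Lambda\le R\le1$, and let $1/\Lambda\le k\le\Lambda$ on $B(x_0,R)\subset D$. Then no extremal satisfies both $\frac12\le b\le2$ on this ball and $E(R)\le\Lambda^{-\sigma}$.*

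*Proof.* Suppose that such an extremal exists. In this proof, $C$ depends only on $N$ and $\kappa$.

We have $As\ge-\Lambda$ and $\int_{B(x_0,R)} s_-^2\,dx\le E(R)\le1$. The mean value inequality gives $s\ge-\Lambda^C$ on $B(x_0,3R/4)$. Hence $|Aq|\le\Lambda^C$ there.

Let $R/4\le\rho<\rho+2h\le3R/4$, and write $E=E(\rho+2h)$. On $B(x_0,\rho+2h)$ we have

$$
\|q\|_{L^1}\le\Lambda E,\qquad \|Aq\|_{L^2}\le E^{1/2},\qquad \|Aq\|_{L^4}\le\Lambda^CE^{1/4}.
$$

We apply interior $H^2$- and $W^{2,4}$-estimates, the embedding $W^{2,4}\subset C^1$, and the Gagliardo-Nirenberg inequality. The latter bounds $\|q\|_{H^1}$ in terms of $\|q\|_{H^2}^{1-\vartheta}\|q\|_{L^1}^{\vartheta}$ with $\vartheta=2/(N+4)\ge2/7$. On $B(x_0,\rho+h)$ we obtain

$$
\|q\|_{H^1}\le(\Lambda/h)^CE^{1/2+1/7},\qquad \|q\|_{C^1}\le(\Lambda/h)^CE^{1/4}.
$$

Together with (13) and the last inequality in (12), this gives $E(\rho)\le(\Lambda/h)^CE^{8/7}$.

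The numbers $E_i=E(R/4+2^{-i}R/2)$ therefore satisfy $E_{i+1}\le\Lambda^C2^{Ci}E_i^{8/7}$. If $\sigma$ is large enough, induction gives $E_i\le2^{-7Ci}E_0$. Thus $E(R/4)=0$, and $s=0$ on $B(x_0,R/4)$. On this ball, (11) yields $v=k/(1+\gamma)\in(0,1)$, which contradicts (10). $\square$

## 4 Nonexistence for the Moreau-Yosida approximation

Let $N=3$, and let $\bar\mu$ be the surface measure of the unit sphere $K$. Then $\bar p$ is Lipschitz continuous. Choose a smooth radial function $g_0$ with zero set $K$, positive elsewhere, such that

$$
g_0(x)=\exp\big(-\log^2\operatorname{dist}(x,K)\big)\qquad\text{if }0<\operatorname{dist}(x,K)\le\tfrac12 .
$$

We lower $g_0$ on a sequence of small balls. Set

$$
x_j=(1-1/j,0,0),\qquad r_j=j^{-20},\qquad \psi_j(x)=2^{-j}\big(1+100\,|x-x_j|^2/r_j^2\big).
$$

Choose $j_0$ so large that the balls $B(x_j,2r_j)$, $j\ge j_0$, are disjoint subsets of $B_1$ on which $\psi_j\le g_0$. Take $\chi\in C_c^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ in $B_1$, and define

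$$
g=g_0-\sum_{j\ge j_0}\chi\Big(\frac{x-x_j}{r_j}\Big)\,(g_0-\psi_j). \tag{14}
$$

Every $C^l$-norm of the $j$-th term decays faster than any power of $1/j$. Hence $g\in C^\infty(\bar\Omega)$. Moreover, $g\ge0$ and $\{g=0\}=K$, so Proposition 1 applies.

**Theorem 1.** *For the three-dimensional model problem with the gap (14), there is $\gamma_0$ such that the following holds for all $\gamma\ge\gamma_0$.*

*(i) Problem $(\mathrm P_\gamma)$ has no extremal. In particular, it has no global and no $L^2$-local solution.*

*(ii) Every stationary point has $H_{uu}(u,p)\le-1/3$ on a set of positive measure. Thus (3) fails, even with $\alpha=0$ and with $\gamma\|y_h\|^2$ added to its left-hand side.*

*(iii) Every $L^\infty$-local solution satisfies $\|u-\bar u\|_\infty=u_b-u_a$.*

*Proof.* Throughout, $\gamma$ is sufficiently large.

*Step 1: A radial reference solution.* Replace $a$ by $0$ and $g$ by $g_0$ in $(\mathrm P_\gamma)$. The resulting problem is strictly convex, so its solution $(u_0,y_0,p_0,\lambda_0)$ is radial. Potentials of radial measures of bounded mass supported near $K$ are uniformly Lipschitz continuous. Proposition 3 therefore gives $p_0\to\bar p$ uniformly. In $B_3$ it follows that $p_0\ge-1/6$ and $u_0=1$.

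The function $y_0-\bar y$ is then radial and harmonic in $B_3$, hence equal to a constant $-t$ there. We have $t\to0$ and $\lambda_0=\gamma(t-g_0)_+$. Since $\int\lambda_0\,dx\to4\pi$, we also have $t>0$.

Set $M=\gamma t$ and $\Sigma=\{g_0\le t/2\}$. Both shells $\{g_0<t\}$ and $\Sigma$ have volume comparable to $\exp(-\sqrt{\log(1/t)})$. The convergence of $\int\lambda_0\,dx$ thus shows that $M$ is comparable to $1/|\Sigma|$ and to $\exp(\sqrt{\log(1/t)})$. Define the integer $n$ by $4\cdot2^{-n}<t\le8\cdot2^{-n}$. For every fixed $\beta>0$ and all large $\gamma$,

$$
n^\beta\le M\le t^{-1/\beta}. \tag{15}
$$

We use (15) repeatedly to absorb constants and powers.

*Step 2: Comparison with an arbitrary stationary point.* Let $(u,y,p,\lambda)$ be stationary for $(\mathrm P_\gamma)$. Put $Y=y-y_0$ and $Z=z/t$, so that $Y=t(Z+1)$ in $B_3$. Let $\lambda'=\gamma(\bar y-g_0-y)_+$. Then $0\le\lambda-\lambda'\le\gamma(g_0-g)$, and (6) gives

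$$
\int(p_0-p)(f(u)-u_0)\,dx+\int Y(\lambda_0-\lambda')\,dx\le\int Y(\lambda-\lambda')\,dx .
$$

Both integrands on the left are nonnegative. The first is at least $v/2$ in $B_3$, by (8). The second equals $\gamma Y\min\{Y,t-g_0\}$ on $\Sigma$. Wherever $\lambda>\lambda'$, we have $Y<t-g$. Therefore

$$
\frac1{2t}\int_{B_3}v\,dx+M\int_\Sigma|Z+1|\min\{|Z+1|,\tfrac12\}\,dx\le m:=\int_{\{g<t\}}(\lambda-\lambda')\,dx. \tag{16}
$$

By Proposition 3, $m\le C$. Hence $\int_{B_3}v\,dx\le Ct$.

We now improve the bound on $m$. Only the balls $B(x_j,2r_j)$ with $j\ge n-2$ contribute, and there are two cases.

- The ball contains a point with $p\ge-1$. Then $S\lambda=S(y-y_d)-p\le C$ at this point. The Green's function is at least $c/r_j$ on the ball, so the mass of $\lambda$ in the ball is at most $Cr_j$.
- Otherwise, $v=2$ on the ball by (8). Then $r_j^3\le Ct$, so $j\ge ct^{-1/60}$ and $g_0\le t^2$ on the ball. All such balls together contribute at most $C\gamma t^2=CMt$.

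We conclude that $m\le Cn^{-19}$.

By (16), the mean of $|Z+1|$ over $\Sigma$ is at most $C\sqrt m$. The same bound then holds for its mean over some sphere $\partial B_\rho\subset\Sigma$ with $\rho\ge1$. We apply Green's representation formula in $B_\rho$, with $AZ=v/t$ and $\int_{B_3} v/t\,dx\le2m$, and obtain

$$
\|Z+1\|_{L^1(B_1)}\le Cn^{-19/2}. \tag{17}
$$

From now on we work near $x_n$ and write

$$
U_\rho=B(x_n,\rho),\qquad R=n^{-3},\qquad r=r_n,\qquad \rho_0=r/20 .
$$

The ball $U_{6R}$ lies in $B_1$ and meets no $B(x_j,2r_j)$ with $j\ne n$. The function $Z$ is superharmonic, and $R^{-3}n^{-19/2}\to0$. For $x\in U_{5R}$, (17) and the mean value property give

$$
Z(x)\ge-2,\qquad\text{and}\qquad Z(x)\le-\tfrac34\ \text{ if $Z$ is harmonic in }B(x,R/4). \tag{18}
$$

Let $G=g/t$ and $W=Z+G$, so that $\lambda=MW_-$. With $\tau=2^{-n}/t\in[\frac18,\frac14)$, we have

$$
G=\tau\big(1+100|x-x_n|^2/r^2\big)\ \text{ in }U_r,\qquad G>2\ \text{ in }U_{5R}\setminus U_{r/2}.
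$$

Consequently, $\lambda\le2M$ in $U_{5R}$, and $W>0$ in $U_{5R}\setminus U_{r/2}$.

Suppose that $u=1$ a.e. in $D$. Then $Z$ is harmonic in $D$, and (18) gives $\lambda\ge M/4$ on $U_{\rho_0}$. Hence $\int\lambda\,dx\ge cMr^3\to\infty$, contrary to Proposition 3. Thus $u>1$ on a subset of $D$ of positive measure. Now (8) proves (ii), and Proposition 2 proves (iii).

*Step 3: An extremal is almost in contact on $U_{\rho_0}$.* To prove (i), suppose that the stationary point is an extremal. By Proposition 3, we have $\frac12\le b\le2$ in $D$, $q\le C$, and $\|q\|_{L^1}\le C$.

Since $|Aq|\le CM$ in $U_{5R}$, the interior gradient estimate gives $|\nabla q|\le C(MR+R^{-4})\le CM$ in $U_{4R}$. By (10) and (16), the set $\{q<0\}\cap D$ has measure at most $Ct$. Every point of $U_{3R}$ is thus within distance $Ct^{1/3}$ of a point with $q\ge0$. Therefore

$$
q\ge-t^{1/4}\quad\text{in }U_{3R}. \tag{19}
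$$

Let $\delta=t^{1/10}$ and $F=\{x\in\bar U_{2R}:q(x)\le0\}$. For $x\in F$, the ball $B(x,\delta)$ contains a point with $W<0$. Indeed, otherwise $Aq=b\ge\frac12$ in this ball, and (19) would give
$$q(x)\ge-t^{1/4}+\delta^2/(12\kappa)>0.$$
In particular, $F\subset U_{r/2+\delta}$. By (10), $Z$ is harmonic in $U_{2R}\setminus F$. Hence (18) gives $Z\le-\frac34$ within distance $R/2$ of $\partial U_R$.

We denote the mean of a function over $B(x,h)$ by the subscript $h$. Since $\Delta W\le C/r^2$ in $U_r$,

$$
W(x)\ge W_h(x)-Ch^2/r^2\qquad\text{if }B(x,h)\subset U_r. \tag{20}
$$

We take $h=M^{-1/5}$ and use $\int W_-\,dx\le C/M$. This yields

$$
W\ge-\varepsilon\quad\text{in }U_{3r/4},\qquad \varepsilon:=M^{-1/3}.
$$

Let $\operatorname{dist}(x,F)\le\delta$. There is $x'$ with $|x-x'|\le2\delta$ and $W(x')<0$. By (20), $W_{3\delta}(x')\le\varepsilon$, and so

$$
W_\delta(x)+\varepsilon\le27\,\big(W_{3\delta}(x')+\varepsilon\big)\le54\varepsilon .
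$$

As $G_\delta(x)\ge G(x)$, we obtain $Z_\delta(x)\le-G(x)+54\varepsilon$ at all such points.

We compare $Z_\delta$ with the function

$$
Z^*=-G\ \text{ in }U_{\rho_0},\qquad Z^*=\tau\Big(\frac{\rho_0}{2|x-x_n|}-\frac74\Big)\ \text{ outside }U_{\rho_0}.
$$

It is of class $C^1$ and superharmonic. It satisfies $Z^*\ge-\frac12$ everywhere and $Z^*\ge-G$ in $U_r$. Thus $Z_\delta\le Z^*+54\varepsilon$ holds on $\partial U_R$ and wherever $\operatorname{dist}(x,F)\le\delta$. In the rest of $U_R$, the function $Z_\delta$ is harmonic. By the maximum principle, the inequality holds throughout $U_R$. Since $G_\delta-G\le C\delta^2/r^2$ in $U_{\rho_0}$, we arrive at

$$
|W_\delta|\le55\varepsilon\quad\text{in }U_{\rho_0}. \tag{21}
$$

*Step 4: Decay of the energy.* We use section 3.3 with center $x_n$. In $U_r$ we have $s=b+MW$ and $k=600\kappa\tau M/r^2$. Hence $M\le k\le M^2\le\gamma$.

Split $s=s_1+s_2$ with $s_1=b+MW_\delta$. By (21), $|s_1|\le60M^{2/3}$ in $U_{\rho_0}$. The difference $W-W_\delta$ is the convolution of $-\Delta W$ with a nonnegative kernel that is supported in $\bar B_\delta$ and bounded by $1/(4\pi|x|)$. Since $\|\Delta W\|_{L^1(U_r)}\le C$ by (16), it follows that

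$$
\int_{U_{\rho_0}}s_2^2\,dx\le CM^2\delta .
$$

Where $s\le120M^{2/3}$, equation (11) gives $s^2\le CM^{2/3}sAq$. Elsewhere, $|s|\le2|s_2|$. Thus, for $\rho\le\rho_0$,

$$
\int_{U_\rho}s^2\,dx\le CM^{2/3}\big(E(\rho)+t^{1/11}\big).
$$

By (11) and (19), we also have $qAq\le2|q|+CMt^{1/4}$ and $q^2\le C|q|$. Caccioppoli's inequality and $k\ge M$ give, for $\rho+2h\le\rho_0$,

$$
\int_{U_{\rho+h}}|\nabla q|^2+q^2\,dx\le\frac C{h^2M}\big(E(\rho+2h)+t^{1/11}\big).
$$

We insert both estimates into (13) and obtain

$$
E(\rho)\le Ch^{-3}M^{-1/6}\big(E(\rho+2h)+t^{1/11}\big).
$$

For $h=\rho_0/(4n)$, the factor in front is at most $\frac12$ by (15). Moreover, $E(\rho_0)\le CM^2$, by (17) and the bounds on $q$ and $Aq$. After $n$ iterations,

$$
E(\rho_0/2)\le C\,2^{-n}M^2+t^{1/11}\le M^{-2\sigma}.
$$

This contradicts Proposition 4, applied on $U_{\rho_0/2}$ with $\Lambda=M^2$. $\square$

**Remark 1.** In [11, Corollary 1], the virtual control problem with $\phi=0$ is reduced to $(\mathrm P_\gamma)$ by minimizing pointwise over the virtual control. This reduction does not involve $f$. Hence these virtual control problems have no solution either, once the corresponding $\gamma$ is large.

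## 5 Generalizations

The choice of the sphere and of the gap (14) served to cover all large $\gamma$. Along a sequence of parameters, nonexistence holds much more generally, and also in the plane. Let

$$
X=\{g\in C^\infty(\bar\Omega):\ g\ge0,\ g\text{ and all its derivatives vanish on }K\}.
$$

With the $C^\infty$-topology, $X$ is a complete metric space.

**Theorem 2.** *Consider the model problem with $N\in\{2,3\}$. Let Assumption 2 hold, and let $K$ have Lebesgue measure zero. Then every $g$ in a dense $G_\delta$-subset of $X$ has the following properties. Its zero set is $K$, so Proposition 1 applies. Moreover, there is a sequence $\gamma_j\to\infty$ such that $(\mathrm P_{\gamma_j})$ has no $L^2$-local solution and no stationary point satisfying (3).*

*Proof.* The functions that are positive off $K$ form a dense $G_\delta$-subset of $X$. By a cut-off argument, the functions that vanish near $K$ are also dense in $X$. Let $g_0\in X$ vanish on an open neighborhood $V\subset D$ of $K$. By Baire's theorem and Proposition 2, it suffices to find $\tilde g\in X$ arbitrarily close to $g_0$, and $\gamma$ arbitrarily large, such that $(\mathrm P_\gamma)$ has no extremal for any gap near $\tilde g$. All cut-off functions below take values in $[0,1]$.

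*Step 1: An adjoint state that equals $-\frac34$ on a ball.* Mollify $\bar\mu$ with a nonnegative radial kernel to obtain $\mu_1\in C_c^\infty(V)$. The function $p_1=\bar p+\Phi*(\bar\mu-\mu_1)$ is smooth. By the mean value property, $p_1\ge\bar p$, with equality outside $V$. In $D$ we have $Ap_1=1-\mu_1$.

Since $K$ is a null set, there are $\ell\in(0,1]$ and a ball $U$ with center $x_0$ such that $\bar U\cap K=\emptyset$ and $\mu_1\ge2\ell$ on $U$. Let $\chi_0\in C_c^\infty(U)$ equal $1$ near $x_0$. For small $\beta>0$, the function $p_2=p_1-\beta\chi_0\Phi(\cdot-x_0)$ satisfies $Ap_2\le1-\ell$ in $U\setminus\{x_0\}$. It tends to $-\infty$ at $x_0$.

Let $\Theta$ be smooth and convex, with $\Theta(\xi)=-\frac34$ for $\xi\le-1$ and $\Theta(\xi)=\xi$ for $\xi\ge-\frac12$. Put $p_3=\Theta(p_2)$ in $U$ and $p_3=p_1$ elsewhere. Then $p_3$ is smooth, and $p_3\ge-\frac34$ in $B_3$, with equality near $x_0$. In $U$,

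$$
Ap_3=\Theta'(p_2)Ap_2-\kappa\Theta''(p_2)|\nabla p_2|^2\le1-\ell .
$$

Thus $\mu_3=\bar y-y_d-(A+d_0)p_3$ is at least $\ell$ in $U$. Outside $\operatorname{supp}\chi_0$ we have $p_3=p_1$ and $\mu_3=\mu_1$.

Fix a small ball $B$ around $x_0$ and a cut-off function $v_0$ that equals $1$ on $B$ and is supported in $U\cap\{p_3=-\frac34\}$. Fix also $\chi\in C_c^\infty(U)$ with $\chi=1$ on $\operatorname{supp}\chi_0$.

*Step 2: A relaxed extremal for a nearby gap.* Let $O=\bar\Omega\setminus B_3$ and $m_1=\max_OS\mu_1$. For $\pi\in C(O)$, define $T(\pi)=\Pi_{[1,2]}(-\bar p-\pi)-\bar u$ in $O$ and $T(\pi)=0$ in $B_3$. Let $0<\tau\le m_1$, and let $\varepsilon>0$ be small. By (5) and the contraction principle, the system

$$
z^*=S\big(T(\pi)+\varepsilon\tau v_0\big),\qquad \pi=Sz^*+\varepsilon S\mu_1
$$

has a solution with $|\pi|\le2\varepsilon m_1$ in $O$. Using (5) again, we find

$$
\pi\ge\varepsilon\theta m_1-\tfrac38\varepsilon\theta m_1\ge\tfrac12\varepsilon\theta m_1\quad\text{in }O.
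$$

Hence $T(\pi)\le0$ everywhere, and $T(\pi)\le-\frac12\varepsilon\theta m_1$ outside $B_5$. We can therefore fix $\tau$ and $c_1>0$, independently of $\varepsilon$, such that $z^*\le-c_1\varepsilon$ in $\bar\Omega$. Both $z^*$ and $\pi$ are of order $\varepsilon$ in $L^\infty(\Omega)$ and in every $C^l(\bar D)$. Define

$$
\begin{aligned}
w^*&=\bar u+T(\pi)+\varepsilon\tau v_0,& y^*&=\bar y+z^*,\\
p^*&=p_3+(1-\chi)\pi,& \lambda^*&=\mu_3-\varepsilon\mu_1+A(\chi\pi).
\end{aligned}
$$

Then $y^*=Sw^*$ and $p^*=S(y^*-y_d-\lambda^*)$. For small $\varepsilon$ we have $p^*\ge-\frac34$ in $B_3$, $\operatorname{supp}\lambda^*\subset\operatorname{supp}\mu_1$, and $0\le\lambda^*\le C_1$ with $C_1$ independent of $\varepsilon$.

Take $\psi\in C_c^\infty(V)$ with $\psi=1$ on $\operatorname{supp}\mu_1$, and set

$$
\gamma=\frac{C_1}{c_1\varepsilon},\qquad g^*=g_0+\psi\,(-z^*-\lambda^*/\gamma)+(1-\psi)\|z^*\|_\infty .
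$$

The difference $g^*-g_0$ is nonnegative and of order $\varepsilon$ in every $C^l(\bar\Omega)$. By construction, $\lambda^*=\gamma(-z^*-g^*)_+$. On $B$ the function $p^*$ is constant, so $\lambda^*=1+z^*$. It follows that

$$
1+z^*+\gamma(z^*+g^*)=0,\qquad -\gamma Ag^*=(1+\gamma)\varepsilon\tau\qquad\text{on }B. \tag{22}
$$

*Step 3: Return to $X$.* Let $\varrho$ be a smooth cut-off function that vanishes near $K$, equals $1$ on $B$, and differs from $1$ only on a set of measure at most $\delta$. Put $\tilde g=g_0+\varrho(g^*-g_0)\in X$.

Suppose that $(u,y,p,\lambda)$ is an extremal for a gap $g$ near $\tilde g$. With $Y=y-y^*$ and $e=g-g^*$, identity (6) reads

$$
\int Y^2+(\lambda^*-\lambda)(Y+e)+(p^*-p)(f(u)-w^*)\,dx=\int(\lambda^*-\lambda)e\,dx. \tag{23}
$$

The second term on the left is at least $(\lambda^*-\lambda)^2/\gamma$. The third is nonnegative, for the following reasons.

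- Where $v_0=0$, we have $w^*=f(u^*)$ for a minimizer $u^*$ of $H(\cdot,p^*)$. This follows from (9) in $B_3$ and from the projection formula in $O$. Adding the minimality conditions for $u$ and $u^*$ gives the sign.
- Where $v_0>0$, the term equals $-q(v-\varepsilon\tau v_0)$. By (10), this is at least $\varepsilon\tau v_0|q|$.

Consequently, $\|\lambda^*-\lambda\|\le\gamma\|e\|$, and both sides of (23) are at most $\gamma\|e\|^2$.

By (22), we have $s=(1+\gamma)Y+\gamma e$ and $Aq=Y+\lambda^*-\lambda$ on $B$. Hence, on $B$,

$$
sAq=(1+\gamma)\big[Y^2+(\lambda^*-\lambda)(Y+e)\big]+e\,(\gamma Y+\lambda-\lambda^*).
$$

For $g=\tilde g$, we have $e=0$ and $k=(1+\gamma)\varepsilon\tau$ on $B$, and $\|e\|^2\le C\varepsilon^2\delta$. There is thus a $C^2$-neighborhood of $\tilde g$, depending on $\varepsilon$ and $\varrho$, in which $k$ differs from this value on $B$ at most by a factor $2$, and in which every extremal satisfies

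$$
\int_Bk|q|+sAq\,dx\le2(1+\gamma)\gamma\|e\|^2+\delta\le C_2\delta,\qquad \|Y\|^2\le C_2\varepsilon\delta .
$$

Here $C_2$ does not depend on $\varepsilon$ or $\delta$. Since $Y$ is bounded in $C^1(\bar\Omega)$, the second estimate gives $\frac12\le b\le2$ for small $\varepsilon$.

As $\varepsilon\to0$, the number $(1+\gamma)\varepsilon\tau$ tends to $C_1\tau/c_1>0$. We can therefore fix $\Lambda$ in Proposition 4, for the ball $B$, independently of $\varepsilon$ and $\delta$. We next fix $\delta\le\Lambda^{-\sigma}/C_2$ and $\varrho$. For every small $\varepsilon$, Proposition 4 then excludes extremals for all gaps near $\tilde g$. Finally, $\tilde g\to g_0$ in $X$ and $\gamma\to\infty$ as $\varepsilon\to0$. $\square$

## 6 Square integrable multipliers

We return to the general problem (P) and show that a unique multiplier in $L^2(\Omega)$ rules out this behavior. The growth condition (24) below is of the type used in [1] to characterize quadratic growth for strong minima.

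**Theorem 3.** *Let Assumption 1 hold. Let $(\bar u,\bar y,\bar p,\bar\mu)$ satisfy the optimality system of (P) and condition (3). Suppose that $\bar\mu$ is the only multiplier for $\bar u$ and belongs to $L^2(\Omega)$. Then, for all large $\gamma$, there are stationary points $(u_\gamma,y_\gamma,p_\gamma,\lambda_\gamma)$ of $(\mathrm P_\gamma)$ that satisfy (3) with constant $\alpha/2$, and*

$$
\|u_\gamma-\bar u\|_\infty+\|p_\gamma-\bar p\|_\infty+\|\lambda_\gamma-\bar\mu\|\to0 .
$$

*Suppose in addition that $d$ is affine in $y$ and that, for some $\beta>0$,*

$$
H(\omega,\bar p)\ge H(\bar u,\bar p)+\beta|\omega-\bar u|^2\quad\text{a.e. in }\Omega,\ \text{for all }\omega\in[u_a,u_b]. \tag{24}
$$

*Then $u_\gamma$ is the unique global solution of $(\mathrm P_\gamma)$ for large $\gamma$.*

*Proof.* Let $y_u$ be the state of $u$, and let $\mathcal L(u,\lambda)=J(y_u,u)+\int(y_c-y_u)\lambda\,dx$. The second derivative of $\mathcal L$ with respect to $u\in L^\infty(\Omega)$ is the form in (3), cf. [13]. It depends continuously on $(u,\lambda)\in L^\infty\times L^2$, as a form on $L^2(\Omega)$. For small $\delta>0$, it is therefore coercive with constant $\alpha/2$ on $\mathcal U\times\mathcal M$, where

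$$
\mathcal U=\{u:\ u_a\le u\le u_b,\ \|u-\bar u\|_\infty\le\delta\},\qquad \mathcal M=\{\lambda\ge0:\ \|\lambda-\bar\mu\|\le\delta\}.
$$

We may also assume that $H_{uu}(\omega,\bar p)\ge\alpha/2$ whenever $|\omega-\bar u|\le\delta$.

The sets $\mathcal U$ and $\mathcal M$ are bounded, closed and convex in $L^2(\Omega)$. On their product, $\mathcal L(u,\lambda)-\|\lambda\|^2/(2\gamma)$ is continuous, convex in $u$, and concave in $\lambda$. By [7, Chapter VI, Proposition 2.1], it has a saddle point $(u_\gamma,\lambda_\gamma)$. Comparing its values at $(u_\gamma,\bar\mu)$ and $(\bar u,\lambda_\gamma)$ gives

$$
\frac\alpha4\|u_\gamma-\bar u\|^2+\int(\bar y-y_c)\lambda_\gamma\,dx+\frac{\|\lambda_\gamma\|^2}{2\gamma}\le\frac{\|\bar\mu\|^2}{2\gamma}.
$$

Thus $u_\gamma\to\bar u$ in $L^2(\Omega)$ and $\|\lambda_\gamma\|\le\|\bar\mu\|$. Every weak limit of $\lambda_\gamma$ satisfies the complementarity condition and the variational inequality at $\bar u$ over $\mathcal U$, which is equivalent to (2). By uniqueness, the limit is $\bar\mu$. The bound on the norms makes the convergence strong, and so $p_\gamma\to\bar p$ uniformly.

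Adding the pointwise variational inequalities for $u_\gamma$ and $\bar u$ gives $|u_\gamma-\bar u|\le C|p_\gamma-\bar p|$ a.e. For large $\gamma$, both constraints involving $\delta$ are therefore inactive. Hence (2) holds and $\lambda_\gamma=\gamma(y_c-y_\gamma)_+$. This proves the first part.

Under (24), $u_\gamma(x)$ is the unique minimizer of $H(x,\cdot,p_\gamma(x))$ for large $\gamma$. For $|\omega-\bar u(x)|\le\delta$ this follows from strong convexity. For the remaining $\omega$ it follows from (24) and uniform convergence. If $d$ is affine, the state dependent part of the objective is a convex function of $f(u)$, with gradient $p_\gamma$ at $f(u_\gamma)$. The objective at $u$ then exceeds that at $u_\gamma$ by at least
$$\int H(u,p_\gamma)-H(u_\gamma,p_\gamma)\,dx,$$
which is positive for $u\ne u_\gamma$. $\square$

**Remark 2.** All model problems of section 3 satisfy (24), including those of Theorems 1 and 2. If $\bar\mu$ is Lebesgue measure on a product of fat Cantor sets, then Theorem 3 gives unique solvability for large $\gamma$, for every gap with zero set $K$. If $K$ is a Cantor set of measure zero and $\bar\mu$ satisfies Assumption 2, then Theorem 2 applies instead.

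## 7 Conclusions

The transfer of second order sufficient conditions in [11, Corollary 3] does not extend to equations that are nonlinear in the control without a further hypothesis. Smooth data, a Lipschitz continuous adjoint state and global quadratic growth are not enough: in dimension three, the regularized problems can be unsolvable for all large parameters. Square integrability of the unique multiplier is enough.

In dimension two we have proved nonexistence only along a sequence of parameters. We have not treated multipliers with a density in $L^1(\Omega)\setminus L^2(\Omega)$. We also do not know whether smooth counterexamples exist when the active sets of the control and state constraints are separated.
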